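# Hidden Softmax Mass Under Arbitrary Values: Exact Nonlinear Widths and a Score Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two attention histories can agree on all current queries and diverge after a common append, because their partition functions differ. He and Yu showed that $L$ tokens can hide $L$ continuous coordinates in this way, using histories whose values are all equal. We determine how much of this phenomenon is independent of the values. Consider $L$ keys in $\mathbb R^d$, $d\ge3$, whose attention probabilities are known to $\ell_1$ accuracy $\delta$ on a convex query domain. At $\delta=0$, only $d$ coordinates are hidden. For every $\delta>0$, we construct a family that needs $L+d-1$ coordinates at constant append error, whatever the values are. A matching encoder shows that this is the exact maximum when $\delta\le 1/(45L^3)$. For fixed $d$, the maximum is $(1+o(1))L$ as soon as $\delta=o(1/\log L)$. When the dimension is at least logarithmic in $L$, the jump from $d+1$ to $L+d-1$ coordinates occurs at scores of order $1/\delta$. All results concern one attention head under open-loop continuations.

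## I. Introduction

A key–value cache is queried long after it is written, when other tokens have joined it. A summary must therefore retain how strongly the old tokens compete with new ones, which their present output does not show. We ask: *if we already know where every query attends, up to a small error, how many more numbers are needed to predict the effect of future tokens?*

For keys $k=(k_1,\dots,k_L)\in(\mathbb R^d)^L$ and values with $\|v_j\|\le M$, write

$$
D_k(q)=\sum_j e^{q\cdot k_j},\quad N_k(q)=\sum_j v_je^{q\cdot k_j},\quad \psi_k=\log D_k,\quad p_k(q)_j=e^{q\cdot k_j-\psi_k(q)}. \tag{1}
$$

The state is $S_k=(N_k,D_k)$, and its current output is $F_k=N_k/D_k=\sum_jp_k(\cdot)_jv_j$.

He and Yu [1] introduced a metric that compares states after arbitrary common appends. For $d\ge L$, they found histories with identical outputs that require $L$ continuous coordinates at an error independent of $L$ [1, Thm. 15]. For $d<L$, their bound at such an error is $d$, and they leave larger bounds open. Their construction relies on equal values. Its attention probabilities vary by more than its normalized error threshold, so suitable distinct values would separate its histories before any append.

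One might expect the obstruction to vanish once the probabilities agree, since exact probabilities determine the keys up to translation. Approximate probabilities behave differently. Stretching the difference of two keys by a factor $1+\delta$ preserves their tie hyperplane and changes their two-token softmax by $O(\delta)$. Yet it changes the log-mass by a constant where their score gap is $1/\delta$. A tree on $L$ tokens has $L-1$ differences to stretch, and translations add $d$ parameters. We show that all of these can be hidden simultaneously, and that for small $\delta$ no family can hide more.

**Primary and supporting results.** Table I summarizes the bounds.

- **Primary results.** We construct a family hiding $L+d-1$ coordinates for every choice of values (Theorem 3) and prove that this count is optimal (Theorem 10). We locate the score threshold for the obstruction (Theorem 8, Corollary 12). We also give an encoder with nearly one coordinate per token whose error grows only logarithmically with $L$ (Theorem 11).
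- **Supporting results.** Exactly equal outputs admit no nontrivial deformation under generic values (Proposition 1). Simple polytopes give families whose probabilities nearly agree on all of $\mathbb R^d$ (Theorem 4). Coarse agreement can hide $\Omega(\delta Ld)$ coordinates (Proposition 5).

**Table I. Largest number of hidden coordinates at append error $M/5$, for $d\ge3$.** Scores are unrestricted except in the second row, where they are bounded by $\rho$.

| Agreement of attention probabilities | Hidden coordinates |
|---|---|
| $\delta=0$ | exactly $d$ |
| $\delta(\rho+\log 2d)\le c$ | at most $d+1$ |
| $0<\delta\le 1/(45L^3)$ | exactly $L+d-1$ |
| $0<\delta=o(1/\log L)$, $d$ fixed | $(1+o(1))L$ |
| $0<\delta\le1$ | at least $\delta(d-2)L/65$ |

**Scope and attribution.** The append metric and inequality (3) come from [1], and continuous widths from [4]. The proofs use Borsuk–Ulam, parallel deformations of polytopes [5], [6], approximate convexity [7], [8], a partition theorem of Akopyan and Karasev [9], and a linear Remez inequality [10]. We prove the forms of the last four that we need. Logarithms are natural, $L\ge2$, $|\cdot|$ is the Euclidean norm, and $c,C>0$ are absolute constants.

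## II. Attention Diameter, Append Metric, and Widths

### A. States and Families

Let $\mathcal Q\subset\mathbb R^d$ be a convex body, meaning a compact convex set with nonempty interior. Write $\|f\|_X=\sup_X|f|$. An admissible state is a continuous pair $(N,D)$ on $\mathcal Q$ with $D>0$ and $\|N\|\le MD$. The append metric is

$$
d_{\mathcal Q}(S,S')=\sup_{q\in\mathcal Q,\ t\ge0,\ \|u\|\le M}\left\|\frac{N(q)+tu}{D(q)+t}-\frac{N'(q)+tu}{D'(q)+t}\right\|. \tag{2}
$$

With $T=\|\log D-\log D'\|_{\mathcal Q}$, [1, Prop. 4] gives

$$
M\tanh(T/4)\ \le\ d_{\mathcal Q}(S,S')\ \le\ \sup_{\mathcal Q}\|F-F'\|+MT/2. \tag{3}
$$

For a family $\mathcal F$ of states, its width is

$$
w_r(\mathcal F)=\inf_{E,G}\ \sup_{S\in\mathcal F}d_{\mathcal Q}\bigl(S,G(E(S))\bigr),
$$

where $E:\mathcal F\to\mathbb R^r$ is continuous and $G$ is any map into admissible states. Let $r_{\min}(\mathcal F,\varepsilon)$ be the least $r$ for which some such pair has error at most $\varepsilon$. Both maps may depend on the family.

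**Definition 1 (Attention diameter).** The attention diameter of a nonempty set $\mathcal A\subset(\mathbb R^d)^L$ is

$$
\sup_{k,k'\in\mathcal A}\ \sup_{q\in\mathcal Q}\|p_k(q)-p_{k'}(q)\|_1 .
$$

For fixed values $v$, put $\mathcal F(\mathcal A,v)=\{S_k:k\in\mathcal A\}$.

The attention diameter is at most $\delta$ exactly when, for every choice of values, current outputs within the family differ by at most $M\delta$. Reproducing current outputs to that accuracy then needs no coordinates.

### B. Exact Agreement Under Generic Values

A positive tolerance is necessary for an obstruction valid for all values. The following hypothesis holds for almost every value tuple, even with scalar values.

**Proposition 1 (Rigidity of exact outputs).** Suppose no nonempty proper subset of the tokens has the same mean value as the whole history. Then every connected set of key tuples with a common output on $\mathcal Q$ consists of common translates of one tuple.

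*Proof.* Fix $k$ in the set, and let $\Lambda$ be the countable additive group generated by its keys. For any $k'$ in the set, $N_{k'}D_k=N_kD_{k'}$ on $\mathcal Q$. Distinct exponentials are linearly independent on an open set, so this identity holds coefficient by coefficient.

Keep only the exponents in $k'_1+\Lambda$, and evaluate the resulting identity at $q=0$. With $I=\{i:k'_i\in k'_1+\Lambda\}$, we get $L\sum_{i\in I}v_i=|I|\sum_jv_j$. Thus $I$ contains every token. The continuous functions $k'\mapsto k'_i-k'_1$ take values in a countable set, so they are constant by connectedness. ∎

## III. Value-Independent Width Obstructions

### A. Antipodal Separation and Softmax Sensitivity

**Lemma 2 (Antipodal criterion).** Let $B\subset\mathbb R^m$ be an origin-symmetric convex body, and let $z\mapsto k(z)$ be continuous on $B$. Suppose

$$
\|\psi_{k(z)}-\psi_{k(-z)}\|_{\mathcal Q}\ge 7/4\qquad\text{for all }z\in\partial B.
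$$

Then $w_r(\mathcal F(k(B),v))>M/5$ for every $r<m$ and every choice of values.

*Proof.* The states depend continuously on $z$ by (3). By Borsuk–Ulam, any continuous encoder into $\mathbb R^r$ identifies an antipodal boundary pair. By (3), the decoder errs on one of the two states by at least $\frac M2\tanh\frac7{16}>M/5$. ∎

To control attention diameter, move the keys along a segment parametrized by $[0,1]$ and fix a query. For scores $\sigma_j=q\cdot k_j$, differentiation gives $\dot p_j=p_j(\dot\sigma_j-\sum_lp_l\dot\sigma_l)$. Hence, for any index $i$,

$$
\|\dot p\|_1\le2\sum_jp_j|\dot\sigma_j-\dot\sigma_i|. \tag{4}
$$

If $i$ has the largest score and $g_j=\sigma_i-\sigma_j$ are the gaps, then

$$
p_j\le e^{-g_j},\qquad \sum_jp_jg_j\le-\sum_jp_j\log p_j\le\log L. \tag{5}
$$

### B. A Family with One Attention Sink

In the first construction, one token wins by default, as an attention sink does [11]. The others win on disjoint caps of the query domain.

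**Theorem 3 (Hidden mass for every value assignment).** Let $d\ge3$, $0<\delta\le1$, and $\mathcal Q=[1,2]\times\{x\in\mathbb R^{d-1}:|x|\le1\}$. There is a set $\mathcal A$ of attention diameter at most $\delta$ such that, for all values $v$,

$$
r_{\min}(\mathcal F(\mathcal A,v),\varepsilon)=L+d-1\qquad(0\le\varepsilon\le M/5).
$$

If $d\ge1+16\log L$, all scores can be bounded in absolute value by $C(1/\delta+\log L)$.

*Proof.* *Construction.* Choose $0<\kappa\le1/16$ and unit vectors $u_2,\dots,u_L\in\mathbb R^{d-1}$ with $u_i\cdot u_j\le1-8\kappa$ for $i\ne j$. Distinct points of a circle suffice for small $\kappa$. If $d\ge1+16\log L$, we can take $\kappa=1/16$: two normalized random sign vectors have inner product above $1/2$ with probability at most $e^{-(d-1)/8}$, and a union bound applies.

Put $R=8/\delta+2\log L$ and $z_j=\kappa^{-1}(\kappa-1,u_j)$. Define

$$
k_1=y,\qquad k_j=y+(R+2+\theta_j)z_j\quad(2\le j\le L),
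$$

where $|\theta_j|\le2$ and $y=(y_1,y')$ satisfies $2|y_1|+|y'|\le1$. The parameters form a symmetric convex body of dimension $L+d-1$, and $|q\cdot y|\le1$ on $\mathcal Q$.

Write $s_j=q\cdot z_j$. Then $|s_j|\le3/\kappa$, which gives the score bound. Since $|u_i+u_j|\le2-4\kappa$,

$$
s_i+s_j\le-2\qquad\text{for distinct }i,j\ge2\text{ and }q\in\mathcal Q. \tag{6}
$$

*Attention diameter.* The probabilities do not depend on $y$. Fix $q$ and move $\theta$ along a segment, so that $|\dot\theta_j|\le4$. The top token is the unique $i$ with $s_i>0$ if there is one, and token $1$ otherwise. Each gap is a sum of at most two terms $(R+2+\theta_l)|s_l|$, so $|\dot g_j|\le4g_j/R$.

By (6), at most one other token has gap below $R$. Thus

$$
\sum_jp_jg_j\le e^{-1}+LRe^{-R}\le e^{-1}+e^{-4}<1.
$$

Now (4) gives $\|\dot p\|_1\le8/R\le\delta$.

*Lower bound.* At $q=(1,u_j)$, we have $s_j=1$ and all other tokens have gap at least $R$. Therefore

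$$
\psi_k(q)=q\cdot y+R+2+\theta_j+\xi,\qquad 0\le\xi\le Le^{-R}\le e^{-8}.
$$

If $|\theta_j|=2$, the antipodal log-masses differ by at least $4-2-e^{-8}$.

At any other boundary parameter, $2|y_1|+|y'|=1$. Choose $q=(2,x)\in\mathcal Q$ with $|q\cdot y|=1$. Here every $s_j\le-1$, so $\psi_k(q)=q\cdot y+\xi$ with the same bound on $\xi$. The antipodal difference is at least $2-e^{-8}$. Lemma 2 applies.

*Matching upper bound.* The function $D_k$ determines the multiset of keys. Among them, $y$ has the largest first coordinate, and the distinct directions $z_j$ identify the rest. The parametrization is thus a continuous injection of a compact set. Its inverse is an exact continuous encoder. ∎

### C. Agreement on All Queries

The query domain above avoids the origin. The next construction works on the centered ball, and its probabilities nearly agree even outside that ball.

**Theorem 4 (One hidden coordinate per facet).** Let $P(b)=\{x:n_i\cdot x\le b_i,\ 1\le i\le m\}$ be a simple polytope in $\mathbb R^d$ with unit facet normals, $m$ facets, and $L$ vertices. Suppose its normal fan is unchanged when each $b_i$ moves by at most $\kappa>0$. For $0<\delta\le1/2$, put

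$$
R=(1+4\delta^{-1}\log L)/\kappa,
$$

and take as keys the vertices of $P(Rb+\theta)$, $\theta\in[-1,1]^m$. This family has attention diameter at most $\delta$ over all of $\mathbb R^d$. On the unit query ball, $w_r>M/5$ for all $r<m$ and all values.

*Proof.* Each vertex solves a fixed system of $d$ facet equations, so it is a linear function $x_j(\cdot)$ of the right-hand side. Fix $q$ in the normal cone of vertex $i$. The linear functional $\lambda_j(\cdot)=q\cdot(x_i(\cdot)-x_j(\cdot))$ is nonnegative on $b+[-\kappa,\kappa]^m$. Hence

$$
|\lambda_j(\theta)|\le\lambda_j(b)\|\theta\|_\infty/\kappa .
$$

The gaps are $g_j=\lambda_j(Rb+\theta)$. Along any segment in the parameter cube,

$$
|\dot g_j|\le\frac{2g_j}{R\kappa-1}=\frac{\delta g_j}{2\log L}.
$$

By (5), $\sum_jp_j|\dot g_j|\le\delta/2$, and (4) bounds the attention diameter.

At $q=n_l$, we have $\psi=Rb_l+\theta_l+\log\sum_je^{-g_j}$. The last term changes by at most $\delta/2\le1/4$ along a segment. If $|\theta_l|=1$, the antipodal difference is at least $7/4$, and Lemma 2 applies. ∎

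**Two instances.**

- For the regular $L$-gon, $L\ge3$, put $b_i=1$ and $\alpha=2\pi/L$. Its edge lengths are $(b_{i-1}+b_{i+1}-2b_i\cos\alpha)/\sin\alpha$, so $\kappa=(1-\cos\alpha)/4$ is admissible. Thus **two-dimensional keys hide $L$ coordinates**, with key norms $O(L^2\log L/\delta)$.
- Cut $[-1,1]^d$, $d\ge2$, by $\sigma\cdot x\le d-\frac12$ for all $\sigma\in\{\pm1\}^d$. The result is simple, with $L=d2^d$ vertices and $2^d+2d$ facets. For $\kappa=1/(8d)$, each perturbed cut meets the box edges at distance between $1/4$ and $3/4$ from its corner, so the fan is preserved. This hides **at least $L/\log_2L$ coordinates**, with $d\le\log_2L$ and key norms $O((\log L)^{5/2}/\delta)$.

### D. Coarse Agreement Hides More

**Proposition 5 (Accumulated drift).** For $d\ge3$ and $0<\delta\le1$, there are a convex body and a set of attention diameter at most $\delta$ such that, for all values, $r_{\min}(\mathcal F,M/5)\ge\delta(d-2)L/65$.

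*Proof.* Let $n=\lceil64/\delta\rceil$. At the indices $1,1+n,1+2n,\ldots\le L$, choose $y_j$ freely in the unit ball of $\mathbb R^{d-2}$. Interpolate linearly between them, and keep $y_j$ constant after the last one. There are $(d-2)\lceil L/n\rceil\ge\delta(d-2)L/65$ parameters. Set

$$
k_j=(-j^2,2j,y_j),\qquad \mathcal Q=\{(a,x,z):1\le a\le2,\ a\le x\le La,\ |z|\le1\}.
$$

Up to a common term, the scores are $-a(j-x/a)^2+z\cdot y_j$. Let $i$ be an integer nearest to $x/a$, and put $t=|j-i|$. Since $|y_j-y_i|\le2t/n\le t/32$, we have $p_j\le e^{-t(t-1)+t/32}$. Summation gives $\sum_jp_j|j-i|\le3$.

Along a parameter segment, $|\dot y_j-\dot y_i|\le4t/n$. By (4), the attention diameter is at most $24/n\le\delta$.

At a boundary parameter, some free vector has $|y_i|=1$. Take $q=(1,i,y_i)$ and scale all the $y_j$ in the keys by $\tau\in[-1,1]$. Then $\partial_\tau\psi=\sum_jp_j\,y_i\cdot y_j\ge1-3/32$. Integration gives an antipodal difference above $7/4$, and Lemma 2 applies. ∎

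**Remark 1 (One physical token suffices).** The lower bound in (3) is witnessed by suffix mass $t=\sqrt{D(q)D'(q)}$ [1]. One ordinary token with key $q\log t/|q|^2$ has this mass at $q$. All our probes have $|q|\ge1$, so if scores are bounded by $\rho$, this key has norm at most $\rho+\log L$.

## IV. Matching Encoders

Throughout this section, $\mathcal Q$ is any convex body, $\mathcal A$ has attention diameter at most $\delta>0$, and $\mathcal F=\mathcal F(\mathcal A,v)$. Fix a reference tuple $k^0\in\mathcal A$, and write

$$
\psi=\psi_{k^0},\qquad p=p_{k^0},\qquad h_S=\log D_S-\psi .
$$

The map $S\mapsto h_S$ is continuous in the uniform norm by (3). For $S=S_k$,

$$
\log\frac{p_k(q)_j}{p(q)_j}=q\cdot(k_j-k_j^0)-h_S(q). \tag{7}
$$

Suppose equal codes imply $\|h_S-h_{S'}\|_{\mathcal Q}\le T$. Decoding to any member of the family with the given code then has error at most

$$
M\delta+MT/2. \tag{8}
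$$

Every width bound below is attained by such a decoder.

### A. Transfer of Curvature

**Lemma 6 (Nearly affine log-mass differences).** Let $\delta\le1/32$, and let $X\subseteq\mathcal Q$ be nonempty, compact, and convex. Suppose $\psi$ minus some affine function has oscillation at most $\Gamma$ on $X$. Then every $h_S$ is within

$$
\omega=48\delta\bigl(\Gamma+\lceil\log_2(d+2)\rceil\bigr)
$$

of an affine function on $X$.

*Proof.* Write $h=h_S$, where $S=S_k$.

*Step 1 (Three nearby queries).* Let $z=(x+y)/2$ and $G=\psi(x)+\psi(y)-2\psi(z)\ge0$. We claim that

$$
G\le\log2\quad\Longrightarrow\quad|h(x)+h(y)-2h(z)|\le32\delta. \tag{9}
$$

Put $m_j=\min\{p(x)_j,p(y)_j\}$. The identity $\sqrt{p(x)_jp(y)_j}=e^{-G/2}p(z)_j$ gives $m_j\le p(z)_j$. With Cauchy–Schwarz, it also gives $e^{-G}\le2\sum_jm_j$, so $\sum_jm_j\ge1/4$.

Let $a_j(q)=p_k(q)_j/p(q)_j$. At each of $x,y,z$, we have $\sum_jm_j|a_j-1|\le\delta$. Some $j$ therefore satisfies

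$$
|a_j(x)-1|+|a_j(y)-1|+2|a_j(z)-1|\le16\delta\le1/2 .
$$

Use $|\log a|\le2|a-1|$ for $a\ge1/2$, and take the second difference of (7). This proves (9).

*Step 2 (A maximum principle).* For either sign, put $u=\pm h+48\delta\psi$. We show that

$$
U(t):=u((1-t)x+ty)-(1-t)u(x)-tu(y)\le32\delta \tag{10}
$$

for all $x,y\in\mathcal Q$ and $t\in[0,1]$. Suppose $U$ has a positive maximum at $t_*$. By symmetry, assume $0<t_*\le1/2$. Let $G(a)$ be the second difference of $\psi$ along the segment, centered at $t_*$ with step $a$.

If $G(a)=\log2$ for some $a\le t_*$, then by (9) the corresponding second difference of $U$ is at least $48\delta\log2-32\delta>0$. This contradicts maximality. Since $G$ is continuous and $G(0)=0$, it follows that $G(t_*)<\log2$. Applying (9) again gives

$$
U(0)+U(2t_*)-2U(t_*)\ge-32\delta.
$$

As $U(0)=0$ and $U(2t_*)\le U(t_*)$, we obtain (10).

*Step 3 (Affine approximation).* Split a convex combination $\bar x=\sum_i\lambda_ix_i$ of at most $d+2$ points of $X$ along a balanced binary tree. Apply (10) at each level, for both signs. Since $\sum_i\lambda_i\psi(x_i)-\psi(\bar x)\le\Gamma$,

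$$
\Bigl|h(\bar x)-\sum_i\lambda_ih(x_i)\Bigr|\le\omega .
$$

By Carathéodory's theorem in $\mathbb R^{d+1}$, the concave envelope $\overline h$ and convex envelope $\underline h$ on $X$ satisfy $\overline h-\omega\le h\le\underline h+\omega$. Convex separation gives an affine $\ell$ between $\overline h-\omega$ and $\underline h+\omega$. Then $\|h-\ell\|_X\le\omega$. ∎

**Lemma 7 (Continuous choice).** Let $V$ be the space of linear functions or of affine functions. If every $h_S$ is within $\omega>0$ of $V$ on $X\subseteq\mathcal Q$, there is a continuous map $S\mapsto\ell_S\in V$ with $\|h_S-\ell_S\|_X\le2\omega$.

*Proof.* The open sets $\{S:\|h_S-\ell\|_X<2\omega\}$, $\ell\in V$, cover the metric space $\mathcal F$. Average the functions $\ell$ using a subordinate locally finite partition of unity. ∎

### B. Bounded Scores

**Theorem 8 (Only an affine function is hidden at small scores).** If $|q\cdot k_j^0|\le\rho$ for all $q\in\mathcal Q$ and all $j$, then

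$$
w_{d+1}(\mathcal F)\le CM\delta\bigl(\rho+\log(2d)\bigr).
$$

*Proof.* Since $d_{\mathcal Q}\le2M$, we may assume $\delta\le1/32$. We have $|\psi-\log L|\le\rho$, so Lemma 6 applies on $\mathcal Q$ with $\Gamma=2\rho$. Store the $d+1$ coefficients of the function $\ell_S$ from Lemma 7. Equal codes imply $\|h_S-h_{S'}\|_{\mathcal Q}\le4\omega$, and (8) finishes the proof. ∎

### C. One Coordinate per Token

For unrestricted scores, divide the domain into the convex cells

$$
C_j=\{q\in\mathcal Q:q\cdot k_j^0=\max_iq\cdot k_i^0\}.
$$

Each $h_S$ is nearly affine on each cell. Storing all the pieces would cost up to $L(d+1)$ coordinates. We instead extend every piece to one common point $q_0$ and store its value there.

To see what this determines, suppose a function $f$ and affine functions $\ell_j$ satisfy

$$
\|f-\ell_j\|_{C_j}\le\zeta,\qquad\ell_j(q_0)=0. \tag{11}
$$

Then $\ell_j(q_0+s(q-q_0))=s\ell_j(q)$. For $s>0$, it follows that

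$$
q_0+s(q-q_0)\in C_i\cap C_j\quad\Longrightarrow\quad|\ell_i(q)-\ell_j(q)|\le2\zeta/s. \tag{12}
$$

Errors therefore add along a ray rather than multiply. We need a base point far from the cell boundaries. The following consequence of [9] supplies one, and the Appendix gives a direct proof.

**Lemma 9 (A large cell).** There are an index $j$ and a point $q_0\in\mathcal Q$ such that $q_0+\frac1L(\mathcal Q-q_0)\subseteq C_j$.

**Theorem 10 (Matching dimension at every score scale).**

$$
w_{L+d-1}(\mathcal F)\le9ML^3\delta .
$$

*Proof.* We may assume $L\delta\le1/2$, since otherwise the bound exceeds $2M$. On $C_j$, we have $p(q)_j\ge1/L$, so $|p_k(q)_j/p(q)_j-1|\le L\delta$. By (7), each $h_S$ is within $2L\delta$ of a linear function on $C_j$. For each nonempty cell, Lemma 7 gives continuous linear choices $\ell_{j,S}$ with error at most $4L\delta$.

*Encoder.* Relabel so that Lemma 9 holds for $C_1$. Store the $d$ coefficients of $\ell_{1,S}$ and the number $\ell_{j,S}(q_0)$ for each other nonempty cell.

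*Error.* Suppose $S,S'$ have the same code. Then $f=h_S-h_{S'}$ and $\ell_j=\ell_{j,S}-\ell_{j,S'}$ satisfy (11) with $\zeta=8L\delta$, and $\ell_1=0$.

Fix $q\in\mathcal Q$. The segment $\{q_0+s(q-q_0):1/L\le s\le1\}$ is connected, meets $C_1$, and is covered by the closed cells. Hence a chain of at most $L$ cells joins a cell containing $q$ to $C_1$, with consecutive cells meeting on this segment. By (12),

$$
|f(q)|\le\zeta+2L(L-1)\zeta\le16L^3\delta.
$$

Apply (8). ∎

### D. Long Contexts

Storing a small fraction of the pieces in full removes the polynomial dependence on $L$.

**Theorem 11 (Logarithmic dependence on context length).** For $0<\gamma\le1$ and $r=L+d+\lfloor\gamma L\rfloor$,

$$
w_r(\mathcal F)\le CM\delta\,\frac{d^5}{\gamma^3}\,\log^2\!\Bigl(\frac{5d}{\gamma}\Bigr)\log(2Ld).
$$

*Proof.* Assume $\delta\le1/32$, as otherwise the claim is trivial. Keep only cells with nonempty interior, counting coincident keys once. These cells cover $\mathcal Q$. On $C_j$, we have $0\le\psi(q)-q\cdot k_j^0\le\log L$. Lemmas 6 and 7 give continuous affine choices $\ell_{j,S}$ with error at most $2\omega$, where $\omega=O(\delta\log(2Ld))$.

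*Step 1 (A radial estimate).* Let $y$ be uniform in a convex body in $\mathbb R^d$ containing $x$. Given the direction of $y-x$, the distance $|y-x|$ has density proportional to $t^{d-1}$ on an interval starting at $0$. For $0\le s\le1$ and any $u$ determined by that direction,

$$
\Pr\bigl[(1-s)u\le|y-x|\le u\ \big|\ \text{direction}\bigr]\le1-(1-s)^d\le ds. \tag{13}
$$

Consequently, an affine function with $|\ell|\le B$ on half the volume of a convex body satisfies $|\ell|\le4dB$ on the whole body. Indeed, suppose $|\ell(x)|=A>B$. On each ray from $x$, the set $\{|\ell|\le B\}$ lies in an interval as in (13) with $s=2B/(A+B)$. Thus $1/2\le2dB/(A+B)$.

*Step 2 (Choosing the stored cells).* Set

$$
\beta=\frac{\gamma}{5d},\qquad n=\Bigl\lceil\frac1\beta\log\frac1\beta\Bigr\rceil,\qquad s_0=\frac{\beta}{nd}.
$$

Choose $q_0$ uniformly in $\mathcal Q$. Independently, mark each cell with probability $\beta$. Also mark the cell containing $q_0$, which is almost surely unique.

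Fix $q\in\mathcal Q$ outside the finitely many tie hyperplanes of distinct reference keys. Within $\mathcal Q$, a ray from $q$ passes through a sequence of cells, distinct by convexity. Let $t_1<t_2<\cdots$ be the distances at which it changes cell. Call $q$ *linked* if the segment from $q$ to $q_0$ reaches a marked cell after at most $n$ changes, each at a point $q_0+s(q-q_0)$ with $s\ge s_0$.

By (13), the probability that $|q_0-q|\in[t_i,t_i/(1-s_0)]$ for some $i\le n$ is at most $nds_0=\beta$. Outside this event, each of the first $n$ changes that lies on the segment has $s\ge s_0$. If the segment has at most $n$ changes, $q$ is then linked through the cell of $q_0$. If it has more, its first $n$ cells are all unmarked with conditional probability at most $(1-\beta)^n\le\beta$. Hence $q$ is unlinked with probability at most $2\beta$.

By Fubini and Markov's inequality, a given cell has more than half its volume unlinked with probability at most $4\beta$. Let $J$ consist of these cells and the marked cells. Then $\mathbb E|J|\le1+5\beta L$. Fix an outcome with $d|J|\le d+\gamma L$.

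*Step 3 (Encoder and error).* Store $\ell_{j,S}(q_0)$ for every cell, and the gradient of $\ell_{j,S}$ for $j\in J$. This uses at most $r$ coordinates. The choices of $q_0$ and $J$ depend only on the reference cells, so one encoder serves the entire family.

For two states with the same code, the differences $f$ and $\ell_j$ satisfy (11) with $\zeta=4\omega$, and $\ell_j=0$ for $j\in J$. At a linked point of $C_j$, (12) gives $|\ell_j|\le2n\zeta/s_0$. For $j\notin J$, this holds on half the cell, so Step 1 gives $\|\ell_j\|_{C_j}\le8dn\zeta/s_0$. Therefore

$$
\|f\|_{\mathcal Q}\le\zeta\bigl(1+8d^2n^2/\beta\bigr).
$$

Substitute the parameters and apply (8). ∎

### E. The Resulting Width Laws

**Corollary 12 (Exact maximum and score threshold).** Let $d\ge3$. Consider the largest $r_{\min}(\mathcal F,M/5)$ over all convex bodies, all values, and all key sets of attention diameter at most $\delta$.

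1. It equals $d$ for $\delta=0$, and $L+d-1$ for $0<\delta\le1/(45L^3)$.
2. For fixed $d$ and $0<\delta=o(1/\log L)$, it equals $(1+o(1))L$ as $L\to\infty$.
3. Suppose $d\ge1+16\log L$ and $0<\delta\le c/\log(2Ld)$, and restrict scores to $[-\rho,\rho]$. The maximum is at most $d+1$ when $\rho\le c/\delta$, and at least $L+d-1$ when $\rho\ge C/\delta$.

*Proof.* For $\delta=0$, (7) shows that the keys differ by a common translation, which is a continuous function of the state. Conversely, Lemma 2 applies to the translations $y$ with $\max_{\mathcal Q}|q\cdot y|\le1$.

All other lower bounds follow from Theorem 3. The upper bounds follow from Theorem 10, from Theorem 11 with $\gamma\to0$ sufficiently slowly, and from Theorem 8, respectively. ∎

## V. Related Work, Novelty Positioning, and Scope

### A. Comparison with Earlier Results

**Table II. Closest earlier work.**

| Work | Result | Difference here |
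|---|---|---|
| He and Yu [1] | $\min\{L,d\}$ hidden coordinates at constant error, with equal values | $L+d-1$ for all values and all $d\ge3$, with a matching bound over all families |
| Jenkinson Alvarez [3, Thm. 8] | $Ld$ coordinates for exact continuation of zero-valued histories | Constant error, with the attention probabilities themselves nearly fixed |
| He and Yu [2] | Streaming bits for constant-output histories, including low-coherence keys | Continuous dimension under arbitrary values |
| Shephard [5], McMullen [6] | Exact deformations of polytopes with fixed normals | Approximate deformations, with bounds independent of cell shapes and score scale |

For exact parallel deformations, the count $L+d-1$ has a classical explanation: one vertex and the edge lengths of a spanning tree determine all vertices. That argument gives no uniform error bound when cells are thin or their common faces are small. Theorems 10 and 11 provide such bounds, and Lemma 6 connects them to softmax even when no token has substantial probability.

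Attention coresets [12], [13] control the denominator within their constructions, and [1] uses this to certify them under appends. Our results apply when the only certificate concerns attention probabilities. For example, if a key quantizer preserves these probabilities within $\delta/2$, the key tuples sharing a codeword have attention diameter at most $\delta$. Section IV bounds the additional continuous information needed within each such class.

### B. Model Boundaries, Open Problems, and Conclusion

**Model boundaries.** The upper bounds assume agreement of probabilities on a convex domain. Agreement of outputs for one particular value tuple is weaker. As in [1], the decoder knows the family, and we count real coordinates rather than bits or running time.

**Open problems.** The full dependence on $\delta$ remains undetermined. For $L\ge d$, Proposition 5 shows that a universal $O(L)$ bound requires $\delta=O(1/d)$. Theorem 11 gives such a bound at $\delta=d^{-5}$, up to logarithmic factors in $d$ and $L$. Is the true maximum of order $L+d+\delta Ld$ for all $0<\delta\le1$? Can the last term be reduced when the query domain is a centered ball?

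**Conclusion.** Hidden mass survives arbitrary values and arbitrarily accurate, but inexact, knowledge of the attention probabilities. It requires scores of order $1/\delta$ to exceed an affine correction when $\delta\log(2d)$ is small. At high accuracy, its largest possible dimension is exactly $L+d-1$.

## Appendix: Proof of Lemma 9

Put $f_j(q)=q\cdot k_j^0$ and $c_{ji}=\max_{\mathcal Q}(f_i-f_j)$. The required inclusion is equivalent to

$$
(L-1)(f_j-f_i)(q_0)\ge c_{ji}\qquad\text{for all }i.
$$

Suppose no pair $(j,q_0)$ satisfies this. By the minimax theorem, for each $j$ there is a probability vector $(P_{ji})_i$ such that

$$
(L-1)a_j<\sum_iP_{ji}c_{ji},\qquad a_j:=\max_{\mathcal Q}\Bigl(f_j-\sum_iP_{ji}f_i\Bigr). \tag{14}
$$

Let $(X_t)$ be the Markov chain with transition matrix $P$. Choose a closed irreducible class $I$ with stationary distribution $\pi$, and put $A=\sum_{l\in I}\pi_la_l$. Stationarity gives $\sum_l\pi_l(f_l-\sum_iP_{li}f_i)=0$, so $A\ge0$.

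For $i,j\in I$, let $T_j$ be the hitting time of $j$. Optional stopping gives, at every query,

$$
f_i-f_j=\mathbb E_i\sum_{t<T_j}\Bigl(f_{X_t}-\sum_lP_{X_tl}f_l\Bigr)\le\mathbb E_i\sum_{t<T_j}a_{X_t}.
$$

The right side thus bounds $c_{ji}$. An excursion from $j$ visits each $l\ne j$ an expected $\pi_l/\pi_j$ times. Averaging over $i$ with weights $P_{ji}$ gives

$$
\sum_iP_{ji}c_{ji}\le\sum_{l\in I\setminus\{j\}}\frac{\pi_l}{\pi_j}a_l .
$$

Together with (14), this yields $L\pi_ja_j<A$ for every $j\in I$. Summing gives $LA<|I|A\le LA$, a contradiction. ∎
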